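# Optimal-Order Fooling Rates of Universal Adversarial Perturbations against Multiclass Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Li and Cui described universal adversarial perturbations (uAP) against multiclass linear support vector machines (SVMs) when the budget is sufficiently large. We study limited budgets. Consider a linear classifier with $c$ classes and the samples that can be fooled individually by perturbations of norm $\rho$. We prove that for $\lambda\ge4\sqrt{\ln c}$, a single perturbation of norm at most $\lambda\rho$ fools a fraction of order $\min\{1,\lambda^2/c\}$ of these samples. A trained SVM shows that this order is optimal. The best previous guarantee of this type required $\lambda$ to be of order $\sqrt c$. For class-universal perturbations, the same law holds for every $\lambda\ge1$. For uAP it fails for every fixed $\lambda$: the worst-case fraction is always $o(1/c)$, has order $c^{-2}$ if $\lambda<\sqrt2$, and is at least $c^{-\lambda^2/(\lambda^2-1)-o(1)}$ if $\lambda>\sqrt2$.

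## 1. Introduction

Accurate classifiers can be misled by small changes of their inputs [17]. Such changes may be designed for one sample (sAP), for a whole dataset (uAP), or for one class (cuAP). We review the three types in turn.

For linear classifiers, sAP is well understood. The shortest sAP is the projection onto the nearest decision hyperplane, which is the basis of DeepFool [13]. Its average length was analyzed in [5].

uAP was introduced in [11], and it is measured by the fooling rate, the proportion of samples whose label changes. The result closest to ours is due to Moosavi-Dezfooli et al. [12, Theorem 1 and Remark 1]. For a linear classifier with $c$ classes and samples at distance $\rho$ from the boundary, they find $r$ of norm at most $\rho\sqrt{\mathrm e(c-1)}/\delta$ such that a fraction $1-\delta$ of the samples is fooled by $r$ or by $-r$. This gives no information for budgets below $\rho\sqrt{\mathrm e(c-1)}$. Dohmatob et al. [3] bound fooling rates of binary classifiers under an assumption on the alignment of the gradients.

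cuAP was studied, mainly by experiments, in [7, 18].

Su, Li and Cui [16] treated all three types for linear SVMs. Their multiclass uAP theorem [16, Section 4.3] assumes that the budget $\xi$ is sufficiently large. It bounds the fooling rate by $1-\min_l\theta_l$, where $\theta_l$ is the proportion of class $l$, and proposes the weight vector of the smallest class as an approximate direction. It gives no lower bound on the fooling rate at a prescribed budget.

In this paper, we give such bounds and determine their optimal order. Let $G^*(\xi)$ be the best fooling rate of a uAP with budget $\xi$, and let $S(\rho)$ be the proportion of samples that have an sAP of norm at most $\rho$. Our contributions are the following. Firstly, for every linear classifier and every dataset, we prove (Theorem 3.5)
$$
G^*(\xi)\ \ge\ \min\Big\{\frac1{16},\ \frac{\xi^2}{3840\,c\,\rho^2}\Big\}\,S(\rho)\qquad\text{whenever }\ \xi\ge4\rho\sqrt{\ln c}.
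$$
This is optimal up to an absolute constant. On the extremal example it exceeds the fooling rate of the formula in [16] by a factor of order $\min\{c,\xi^2/\rho^2\}$. Secondly, we obtain the optimal order for cuAP at every budget $\xi\ge\rho$ (Theorem 3.1). Thirdly, we show that uAP behaves differently when $\xi/\rho$ is fixed, with a transition at $\sqrt2$ (Theorem 4.2).

Several ideas come from other areas. Schild, Rao and Srivastava [15] proved that electrical flows are localized, and the entropy estimate in Lemma 3.4 follows the heat kernel proof of the sharp form of this result by Gurel-Gurevich, Nachmias and Sachdeva [8]. We combine it with a second dissipation estimate to obtain a bound without logarithmic loss. For large constant $\lambda=\xi/\rho$, a guarantee $c^{-1-O(1/\lambda^2)}$ can also be read off from the Euclidean spanners of [9], since a path of stretch $\lambda$ contains an edge whose cosine with the chord is at least $1/\lambda$. Theorem 4.2 gives an explicit exponent that is nontrivial for all $\lambda>\sqrt2$. Its proof passes to an extremal weighting, in the spirit of [10]. The example in Section 5.2 uses the graph covers of [1, 14].

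Section 2 presents the models. Section 3 treats cuAP and uAP for multiclass linear SVMs, and Section 4 treats uAP with small budgets. Section 5 contains the extremal examples, and Section 6 concludes.

## 2. Optimization Models for Adversarial Perturbations with a Limited Budget

### 2.1. Training model of multiclass linear SVMs

We write $[c]=\{1,\dots,c\}$, and $\|\cdot\|$ is the Euclidean norm. Given $(x_i,y_i)\in\mathbb R^p\times[c]$ for $i\in[n]$, and $C>0$, the Crammer–Singer SVM [2] solves
$$
\min_{w_1,\dots,w_c\in\mathbb R^p}\ \frac12\sum_{l=1}^c\|w_l\|^2+C\sum_{i=1}^n\max\Big\{0,\ \max_{l\ne y_i}\big(1-(w_{y_i}-w_l)^\top x_i\big)\Big\}.\tag{2.1}
$$
Its decision function is
$$
\hat k(x)=\arg\max_{l\in[c]}\ w_l^\top x.\tag{2.2}
$$
Our guarantees hold for all weight vectors, however they were trained.

### 2.2. General optimization framework

**Assumption 2.1.** The classifier is (2.2) with $c\ge2$. The dataset $\Omega\subset\mathbb R^p$ is finite and nonempty, and the maximizer in (2.2) is unique for each $x\in\Omega$. The proportion of samples with $\hat k(x)=l$ is $\theta_l\ge0$.

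As in the proofs of [16], we say that $r$ *fools* a sample $x$ of class $q=\hat k(x)$ if $w_l^\top(x+r)\ge w_q^\top(x+r)$ for some $l\ne q$. Multiplying $r$ by any factor above one makes this inequality strict. Let $G(r)$ be the proportion of $\Omega$ fooled by $r$. The uAP problem is
$$
G^*(\xi)=\max_{\|r\|\le\xi}G(r).
$$
When $\Omega$ lies in one class, this is the cuAP problem. The shortest sAP of a sample $x$ of class $q$ has length
$$
d(x)=\min_{l\ne q}\frac{(w_q-w_l)^\top x}{\|w_q-w_l\|}.\tag{2.3}
$$
Let $S(\rho)$ be the proportion of samples with $d(x)\le\rho$. For $\lambda\ge1$, define
$$
\gamma(c,\lambda)=\inf\frac{G^*(\lambda\rho)}{S(\rho)}.
$$
The infimum is over all $p$, all classifiers and datasets satisfying Assumption 2.1, and all $\rho>0$ with $S(\rho)>0$. We define $\gamma_{\rm cu}(c,\lambda)$ in the same way, using only datasets that lie in one class. Both are nondecreasing in $\lambda$.

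A *pair* will mean an ordered pair $e=(q,l)$ of classes with $w_q\ne w_l$. For a pair $e$ and a probability distribution $\nu$ on pairs, put
$$
\ell_e=\|w_l-w_q\|,\qquad u_e=\frac{w_l-w_q}{\ell_e},\qquad \Phi_\nu(\lambda)=\max_{\|v\|\le\lambda}\nu\{e:u_e^\top v\ge1\}.
$$

**Proposition 2.2.** *Let $\rho>0$ and $\lambda\ge1$.*

1. *Under Assumption 2.1, suppose that $S(\rho)>0$. Assign to each sample with $d(x)\le\rho$ the pair $(q,l)$, where $q$ is its class and $l$ is a minimizer in (2.3). Let $\nu$ be the empirical distribution of these pairs. Then $G(\rho v)\ge S(\rho)\,\nu\{e:u_e^\top v\ge1\}$ for every $v$. In particular, $G^*(\lambda\rho)\ge\Phi_\nu(\lambda)S(\rho)$.*
2. *Suppose that $w_1,\dots,w_c$ are linearly independent, and let $A$ be a nonempty set of pairs. For each $e=(q,l)\in A$ there is a sample $x_e$ of class $q$ with $d(x_e)=\rho$, such that a vector $r$ with $\|r\|\le\lambda\rho$ fools $x_e$ if and only if $u_e^\top r\ge\rho$.*

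*Proof.* If $x$ is assigned $e=(q,l)$ and $u_e^\top v\ge1$, then
$$(w_l-w_q)^\top(x+\rho v)=\ell_e\big(\rho\,u_e^\top v-d(x)\big)\ge0.$$
This proves part 1.

For part 2, take $M>\lambda\rho\max_{j,k}\|w_j-w_k\|$. By linear independence, we can choose $x_e$ with $w_q^\top x_e=\rho\ell_e$, $w_l^\top x_e=0$, and $w_j^\top x_e=-M$ for all other $j$. The hyperplane between $q$ and $l$ is at distance $\rho$ from $x_e$, and the other hyperplanes bounding class $q$ are at distance more than $\lambda\rho$. ∎

The next lemma combines several short perturbations into one.

**Lemma 2.3.** *Let $A$ be a set of pairs, $N>0$ and $\lambda\ge1$. Suppose that for every distribution $\nu$ on $A$ there is a vector $v$ with*
$$
1\le\|v\|\le\lambda,\qquad \nu\{e:|u_e^\top v|\ge1\}\ge\|v\|^2/N.\tag{2.4}
$$
*Then every distribution $\nu$ on $A$ satisfies $\Phi_\nu(\lambda)\ge\min\{1/16,\ \lambda^2/(128N)\}$. This bound is achieved by a signed sum of at most $1+\lambda^2/8$ vectors supplied by (2.4).*

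*Proof.* Say that $v$ covers $e$ if $|u_e^\top v|\ge1$. We choose $v_1,v_2,\dots$ by applying (2.4) to $\nu$ conditioned on the pairs not yet covered. We stop at the first $k$ for which the covered mass is at least $1/2$ or $\sum_{i\le k}\|v_i\|^2\ge\lambda^2/8$. Then $k\le1+\lambda^2/8$, and each $v_i$ covers new mass at least $\|v_i\|^2/(2N)$.

If $\|v_k\|^2>\lambda^2/8$, then one of $\pm v_k$ shows that $\Phi_\nu(\lambda)\ge\lambda^2/(32N)$.

Otherwise $\sum_i\|v_i\|^2\le\lambda^2/4$, and the covered mass is at least $\min\{1/2,\lambda^2/(16N)\}$. Let $v=\sum_i\varepsilon_iv_i$, with independent uniform signs $\varepsilon_i$. By Markov's inequality, $P(\|v\|>\lambda)\le1/4$. If $v_i$ covers $e$, then flipping $\varepsilon_i$ changes $u_e^\top v$ by at least $2$, so $P(|u_e^\top v|\ge1)\ge1/2$. Since $v$ and $-v$ have the same distribution,
$$
P\big(u_e^\top v\ge1,\ \|v\|\le\lambda\big)\ge\frac12\Big(\frac12-\frac14\Big)=\frac18 .
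$$
Averaging over the covered pairs gives a choice of signs with the required properties. ∎

## 3. Adversarial Perturbations for Multiclass Linear SVMs

We first treat cuAP, where only $c-1$ directions $u_e$ matter. For uAP there can be $c(c-1)$ directions, and the main task is to show that the answer has the same order. We write $\mathbf e_j$ for the standard basis vectors of $\mathbb R^c$.

### 3.1. The case of cuAP

**Theorem 3.1.** *For all $c\ge2$ and $\lambda\ge1$,*
$$
\min\Big\{\frac1{16},\frac{\lambda^2}{128(c-1)}\Big\}\le\gamma_{\rm cu}(c,\lambda)\le\min\Big\{1,\frac{\lambda^2}{c-1}\Big\}.
$$

*Proof.* If the data lie in class $q$, only pairs $(q,l)$ occur in Proposition 2.2(1). Every distribution on them gives mass at least $1/(c-1)$ to some $e$. Hence (2.4) holds with $v=u_e$ and $N=c-1$, and Lemma 2.3 gives the lower bound.

For the upper bound, let $w_1=\mathbf e_1$ and $w_l=\mathbf e_1+\mathbf e_l$ for $l\ge2$. Apply Proposition 2.2(2) to all pairs $(1,l)$. Their directions are $\mathbf e_2,\dots,\mathbf e_c$, and a vector of norm at most $\lambda$ has at most $\lambda^2$ coordinates that are at least $1$. ∎

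The cuAP of [16, Section 4.2] is a multiple of one direction $u_e$. In this example it fools only a fraction $1/(c-1)$.

### 3.2. The case of uAP with a sufficiently large budget

We begin with a simple refinement of the theorem in [16]. Let $S_l(\xi)$ be the proportion of $\Omega$ that has class $l$ and satisfies $d(x)\le\xi$.

**Proposition 3.2.** *Under Assumption 2.1, every $\xi>0$ satisfies*
$$G^*(\xi)\le S(\xi)-\min_lS_l(\xi)\le1-\min_l\theta_l.$$
*If all classes are nonempty and $x_0$ is a sample of a smallest class, then $r=\xi x_0/\|x_0\|$ attains $1-\min_l\theta_l$ whenever $\xi>\|x_0\|\max_{x\in\Omega}\|x\|/d(x_0)$.*

*Proof.* Let $\|r\|\le\xi$, and let $j$ maximize $w_j^\top r$. Then $r$ fools no sample of class $j$ and no sample with $d(x)>\xi$. Thus $G(r)\le\sum_{l\ne j}S_l(\xi)\le1-\theta_j$, which gives both inequalities.

For the stated $r$, we have $d(r)=\xi d(x_0)/\|x_0\|>\|x\|$ for all $x\in\Omega$. Hence every $x+r$ has the same class as $x_0$. ∎

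**Remark 3.3.** The approximate direction $w_j$ of [16] need not attain this bound at any budget. If $w_1=(1,0)$, $w_2=(2,1)$ and $w_3=(-3,-1)$, then no positive multiple of $w_1$ fools a sample of class $2$. So it misses the bound when class $1$ is the unique smallest class.

### 3.3. The case of uAP with a limited budget

We replace $w_j$ by a diffused version of it. Let $\nu$ be a distribution on pairs, and define
$$\mu_j=\frac12\sum_{e\ni j}\nu_e,\qquad V=\{j:\mu_j>0\}.$$
Then $\mu$ is a probability distribution on $V$. Only pairs with $\nu_e>0$ are used below. For a function $f$ on $V$ and $e=(q,l)$, put $\nabla f(e)=(f(l)-f(q))/\ell_e$. Let $L$ be the weighted graph Laplacian defined by
$$
\sum_{j\in V}\mu_j\,f'(j)\,(Lf)(j)=\sum_e\nu_e\nabla f(e)\nabla f'(e)\qquad\text{for all functions }f,f'.\tag{3.1}
$$
It is self-adjoint and positive semidefinite on $L^2(\mu)$. The operators $P_t=\exp(-tL)$ form a Markov semigroup that preserves $\mu$-means. Applying these operators coordinatewise to $w:j\mapsto w_j$, we define the *diffusion directions*
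$$
z_{j,t}=(LP_tw)(j)\in\mathbb R^p,\qquad j\in V,\ t>0.\tag{3.2}
$$
For example, if $\nu$ is uniform and the weight vectors form a centered regular simplex, then $z_{j,t}$ is a multiple of $w_j$.

**Lemma 3.4.** *For every distribution $\nu$ on pairs, there is a multiple $v$ of some $z_{j,t}$ such that*
$$
1\le\|v\|\le4\sqrt{\ln c},\qquad \nu\{e:|u_e^\top v|\ge1\}\ge\frac{\|v\|^2}{30c}.\tag{3.3}
$$

*Proof.* Firstly, we compute the total size of the diffusion directions. Expanding $w$ in eigenfunctions of $L$, and using (3.1) with $\nabla w(e)=u_e$, gives
$$
\sum_j\mu_j\int_0^\infty\|z_{j,t}\|^2\,dt=\frac12\sum_j\mu_j\,w_j^\top(Lw)(j)=\frac12\sum_e\nu_e\|u_e\|^2=\frac12.\tag{3.4}
$$
Let $h=h_{j,t}=P_t(\mathbf 1_{\{j\}}/\mu_j)$. This function is positive on the connected component of $j$ and zero elsewhere. Sums involving $h$ are taken over that component. Writing $\bar h_e=(h(q)+h(l))/2$ for $e=(q,l)$, we have
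$$
\sum_e\nu_e\bar h_e=\sum_k\mu_kh(k)=1,\qquad z_{j,t}=\sum_k\mu_kh(k)\,(Lw)(k)=\sum_e\nu_e\nabla h(e)\,u_e.\tag{3.5}
$$

Secondly, we prove two dissipation estimates. For $\beta\in\{1,1/3\}$, put
$$
D_\beta(j,t)=\sum_e\nu_e\,\nabla h(e)^2\,\bar h_e^{-\beta}.
$$
Let $\Psi_1(s)=s\ln s$ and $\Psi_{1/3}(s)=\frac9{10}s^{5/3}$, so that $\Psi_\beta''(s)=s^{-\beta}$. Since $s^{-\beta}$ is convex, its average between $h(q)$ and $h(l)$ is at least $\bar h_e^{-\beta}$. Together with $\partial_th=-Lh$ and (3.1), this gives
$$
-\frac{d}{dt}\sum_k\mu_k\Psi_\beta(h(k))=\sum_e\nu_e\,\nabla h(e)\,\nabla(\Psi_\beta'\circ h)(e)\ge D_\beta(j,t).
$$
The differentiated sum starts at $\mu_j\Psi_\beta(1/\mu_j)$. By Jensen's inequality it is always at least $\Psi_\beta(1)\ge0$. Integrating in $t$ and averaging over $j$, we obtain
$$
\begin{aligned}
\sum_j\mu_j\int_0^\infty D_1\,dt&\le\sum_j\mu_j\ln\frac1{\mu_j}\le\ln c,\\
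\sum_j\mu_j\int_0^\infty D_{1/3}\,dt&\le\frac9{10}\sum_j\mu_j^{1/3}\le\frac9{10}c^{2/3}.
\end{aligned}\tag{3.6}
$$

Thirdly, let $\tau=1/(4\sqrt{\ln c})<1$. For $z_{j,t}\ne0$, put $g_e=|u_e^\top z_{j,t}|/\|z_{j,t}\|\in[0,1]$. Call such a $(j,t)$ *bad* if
$$
\nu\{e:g_e\ge s\}<\frac1{30cs^2}\qquad\text{for all }s\in[\tau,1].
$$
If $(j,t)$ is bad, then
$$
\sum_{e:\,g_e\ge\tau}\nu_eg_e^3=\tau^3\nu\{g\ge\tau\}+\int_\tau^13s^2\,\nu\{g\ge s\}\,ds\le\frac{\tau+3(1-\tau)}{30c}\le\frac1{10c}.
$$
By (3.5), $\|z_{j,t}\|\le\sum_e\nu_e|\nabla h(e)|\,g_e$. We split this sum at $g_e=\tau$. The Cauchy–Schwarz inequality and $\sum_e\nu_e\bar h_e=1$ give
$$
\sum_{g_e<\tau}\nu_e|\nabla h(e)|\,g_e\le\tau\sqrt{D_1}.
$$
For the other part, the Cauchy–Schwarz and Hölder inequalities give
$$
\sum_{g_e\ge\tau}\nu_e|\nabla h(e)|\,g_e\le\sqrt{D_{1/3}}\Big(\sum_{g_e\ge\tau}\nu_eg_e^2\,\bar h_e^{1/3}\Big)^{1/2}\le\sqrt{D_{1/3}}\Big(\sum_{g_e\ge\tau}\nu_eg_e^3\Big)^{1/3}.
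$$
Hence every bad $(j,t)$ satisfies
$$\|z_{j,t}\|\le\tau\sqrt{D_1}+(10c)^{-1/3}\sqrt{D_{1/3}}.$$
Minkowski's inequality and (3.6) now yield
$$
\Big(\sum_j\mu_j\int_{\{t:\,(j,t)\text{ bad}\}}\|z_{j,t}\|^2dt\Big)^{1/2}\le\frac14+10^{-1/3}\sqrt{\frac9{10}}<0.691.\tag{3.7}
$$
Since $0.691^2<0.48$, comparison with (3.4) shows that some $(j,t)$ with $z_{j,t}\ne0$ is not bad. Choose $s\in[\tau,1]$ with $\nu\{g\ge s\}\ge1/(30cs^2)$. Then $v=z_{j,t}/(s\|z_{j,t}\|)$ satisfies (3.3). ∎

We can now prove the main result.

**Theorem 3.5.** *Let $c\ge2$.*

- *Under Assumption 2.1, let $\rho>0$ and $\xi=\lambda\rho$ with $\lambda\ge4\sqrt{\ln c}$. There is a uAP $r$ with $\|r\|\le\xi$ and*
$$
G(r)\ge\min\Big\{\frac1{16},\frac{\lambda^2}{3840\,c}\Big\}\,S(\rho).\tag{3.8}
$$
*It is a linear combination of at most $1+\lambda^2/8$ diffusion directions.*
- *For all $\lambda\ge1$ and $\rho>0$, there is an SVM trained by (2.1), with equal class proportions, whose training data satisfy $S(\rho)=1$ and*
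$$
G^*(\lambda\rho)\le\min\Big\{\frac12,\frac{\lambda^2}{2(c-1)}\Big\}.\tag{3.9}
$$

*Consequently, $\gamma(c,\lambda)=\Theta(\min\{1,\lambda^2/c\})$ for all $\lambda\ge4\sqrt{\ln c}$, with absolute constants.*

*Proof.* By Lemma 3.4, condition (2.4) holds on the set of all pairs with $N=30c$. Lemma 2.3 gives
$$
\Phi_\nu(\lambda)\ge\min\{1/16,\ \lambda^2/(3840c)\}\qquad\text{for every }\nu.\tag{3.10}
$$
If $S(\rho)=0$, the first assertion is trivial. Otherwise it follows from Proposition 2.2(1). The SVM in the second assertion is constructed in Section 5.1. ∎

**Remark 3.6.** The proof is constructive. By (3.4), $2\mu_j\|z_{j,t}\|^2dt$ is a probability distribution on $(j,t)$. It can be sampled after diagonalizing $L$, a matrix of order at most $c$, because its $t$-marginal is a mixture of exponential distributions. By (3.7), a draw is suitable with probability more than $1/25$, and this is checked by sorting the numbers $g_e$. The random signs of Lemma 2.3 then achieve (3.8) in expectation, if a sum that exceeds the budget is replaced by zero.

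The perturbation can also be chosen without seeing the data.

**Corollary 3.7.** *Let $\lambda\ge4\sqrt{\ln c}$. There is a random vector $v$ with $\|v\|\le\lambda$, whose distribution depends only on $\lambda$ and $w_1,\dots,w_c$, with the following property. For every $\rho>0$ and every $x$ with a unique predicted class and $d(x)\le\rho$, the vector $\rho v$ fools $x$ with probability at least $\min\{1/16,\lambda^2/(3840c)\}$.*

*Proof.* We may assume that a pair exists. Consider the zero-sum game in which one player chooses $v$ with $\|v\|\le\lambda$, the other chooses a pair $e$, and the first player wins if $u_e^\top v\ge1$. Only finitely many winning patterns occur, so the game is finite. By (3.10) and the minimax theorem, some distribution of $v$ wins against every $e$ with the stated probability. The calculation in Proposition 2.2(1) finishes the proof. ∎

## 4. Universal Adversarial Perturbations with a Small Budget

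In this section, $\lambda$ is fixed and the number of classes grows. We first treat pairs of comparable length.

**Lemma 4.1.** *Let $\alpha>1$ and $\lambda_1>\sqrt{\alpha/(\alpha-1)}$. There is a constant $K=K(\alpha,\lambda_1)$ with the following property. Let $\nu_e\ge0$ be weights on pairs of points $w_1,\dots,w_n$, supported on pairs with $\ell_e\in[1/2,3]$. If*
$$\nu\{e:|u_e^\top\omega|\ge1/\lambda_1\}\le\Gamma\qquad\text{for every unit vector }\omega,$$
*then $\sum_e\nu_e\le K\Gamma n^\alpha$.*

*Proof.* We may assume that $\nu\ne0$. Choose $\varepsilon>0$ such that $\lambda_0^2:=(\alpha+\varepsilon)/(\alpha-1)<\lambda_1^2$. For $a,b>0$, let
$$M(a,b)=(a^{-\varepsilon}+b^{-\varepsilon})^{-1/\varepsilon}\le\min\{a,b\},$$
and extend $M$ continuously by zero when $ab=0$. Let $f$ maximize
$$
F(f)=\sum_{e=(q,l)}\nu_eM(f_q,f_l)^\alpha
$$
over probability vectors on $[n]$. Comparison with the uniform vector gives
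$$
F(f)\ge2^{-\alpha/\varepsilon}n^{-\alpha}\sum_e\nu_e.\tag{4.1}
$$
Define a distribution on pairs by $\pi_e=\nu_eM(f_q,f_l)^\alpha/F(f)$. For pairs in its support, put $\sigma_e=f_q^{-\varepsilon}/(f_q^{-\varepsilon}+f_l^{-\varepsilon})$.

We first use the optimality of $f$. For $\varphi\in\mathbb R^n$, put
$$\varphi_e=\sigma_e\varphi_q+(1-\sigma_e)\varphi_l,\qquad R_e=\sigma_e(1-\sigma_e)(\varphi_q-\varphi_l)^2.$$
At $s=0$, the first two derivatives of $\ln M(f_q\exp(s\varphi_q),f_l\exp(s\varphi_l))$ are $\varphi_e$ and $-\varepsilon R_e$. Since $F$ is homogeneous of degree $\alpha$, the function
$$s\mapsto\ln F\big((f_j\exp(s\varphi_j))_j\big)-\alpha\ln\sum_jf_j\exp(s\varphi_j)$$
has a maximum at $s=0$. The first- and second-order conditions are
$$
E_\pi\varphi_e=E_f\varphi,\qquad \alpha\operatorname{Var}_\pi(\varphi_e)-\varepsilon E_\pi R_e\le\operatorname{Var}_f(\varphi).
$$
Applying the first condition to $\varphi$ and to $\varphi^2$ gives $\operatorname{Var}_f(\varphi)=\operatorname{Var}_\pi(\varphi_e)+E_\pi R_e$. The second condition then gives $\operatorname{Var}_f(\varphi)\le\lambda_0^2E_\pi R_e$.

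Let $m=\sum_jf_jw_j$, $a_e=\|w_q-m\|$ and $b_e=\|w_l-m\|$. Define
$$X_e=\sigma_ea_e^2+(1-\sigma_e)b_e^2,\qquad Y_e=\sigma_e(1-\sigma_e)\ell_e^2 .$$
The first-order condition gives $E_\pi X_e=\sum_jf_j\|w_j-m\|^2$. Summing the variance inequality over the coordinates of $w$ therefore yields
$$
E_\pi(X_e-\lambda_0^2Y_e)\le0.\tag{4.2}
$$

Next, call $e$ *good* if $a_e+b_e\le\lambda_1\ell_e$. Suppose that $e$ is not good. Then $X_e\ge\sigma_e(1-\sigma_e)(a_e+b_e)^2\ge\lambda_1^2Y_e$. Moreover, $|a_e-b_e|\le\ell_e$ gives $\min\{a_e,b_e\}\ge(\lambda_1-1)/4$. Hence
$$X_e-\lambda_0^2Y_e\ge\delta:=\Big(1-\frac{\lambda_0^2}{\lambda_1^2}\Big)\frac{(\lambda_1-1)^2}{16}>0.$$
Every pair satisfies $X_e-\lambda_0^2Y_e\ge-9\lambda_0^2/4$. By (4.2), the good pairs thus have $\pi$-mass at least $\kappa_0:=\delta/(\delta+9\lambda_0^2/4)$.

Finally, a good pair satisfies
$$u_e^\top(w_l-m)-u_e^\top(w_q-m)=\ell_e\ge(a_e+b_e)/\lambda_1.$$
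So it has an end $j$ with $w_j\ne m$ and $|u_e^\top(w_j-m)|\ge\|w_j-m\|/\lambda_1$. Assign the pair to this end. By hypothesis, the pairs assigned to any one $j$ have $\nu$-weight at most $\Gamma$. Therefore
$$
\kappa_0F(f)\le\sum_{e\text{ good}}\nu_eM(f_q,f_l)^\alpha\le\Gamma\sum_jf_j^\alpha\le\Gamma .
$$
With (4.1), this proves the lemma for $K=2^{\alpha/\varepsilon}/\kappa_0$. ∎

**Theorem 4.2.** *Fix $\lambda\ge1$.*

- *If $\lambda<\sqrt2$, then for all $c\ge2$,*
$$\frac1{c(c-1)}\le\gamma(c,\lambda)\le\frac{(\sqrt2-\lambda)^{-4}}{c(c-1)}.$$
- *If $\lambda>\sqrt2$ and $\alpha>\lambda^2/(\lambda^2-1)$, then there is $\kappa=\kappa(\alpha,\lambda)>0$ with $\gamma(c,\lambda)\ge\kappa c^{-\alpha}$ for all $c\ge2$. In particular, one can take $\alpha<2$.*
- *In all cases, $c\,\gamma(c,\lambda)\to0$ as $c\to\infty$.*

*Proof.* Taking $v=u_e$ for a pair of largest mass gives $\Phi_\nu(1)\ge1/(c(c-1))$. This proves the lower bound in the first assertion. Its upper bound is proved in Section 5.1, and the third assertion is proved in Section 5.2.

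For the second assertion, let $\nu$ be a distribution on pairs, and put
$$\Gamma=\max_{\|\omega\|=1}\nu\{e:|u_e^\top\omega|\ge1/\lambda\}\le2\Phi_\nu(\lambda).$$
The condition on $\alpha$ is equivalent to $\lambda^2>\alpha/(\alpha-1)$. Choose $\lambda_1$ and $\eta\in(0,1/4]$ with
$$\sqrt{\alpha/(\alpha-1)}<\lambda_1<\lambda,\qquad 1/\lambda_1-4\eta\ge1/\lambda.$$

Order the distinct weight vectors so that each is farthest from the set of its predecessors [6]. Call this distance its radius, and give the first vector radius $\infty$. The radii are nonincreasing. Let $\mathcal N(s)$ be the set of vectors of radius at least $s$. Its points are at mutual distance at least $s$, and every weight vector is at distance less than $s$ from it.

For $i\in\mathbb Z$, let $E_i$ be the set of pairs with $2^i\le\ell_e<2^{i+1}$. Move both ends of each pair in $E_i$ to nearest points of $\mathcal N(\eta2^i)$, adding the weights of pairs that become equal. The new lengths lie in $[2^{i-1},3\cdot2^i]$. Each direction changes by at most $4\eta$, because
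$$\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$$
for nonzero vectors $a,b$. After rescaling, the moved pairs therefore satisfy the hypothesis of Lemma 4.1. If they have $n_i$ distinct ends, then $\nu(E_i)\le K\Gamma n_i^\alpha$.

Every such end in $\mathcal N(7\cdot2^i)$ has a partner at positive distance at most $3\cdot2^i$. By separation, these partners are distinct and lie outside $\mathcal N(7\cdot2^i)$. Thus
$$n_i\le2\,\big|\mathcal N(\eta2^i)\setminus\mathcal N(7\cdot2^i)\big|.$$
Each vector lies in this set difference for at most $B=1+\log_2(7/\eta)$ values of $i$. Hence $\sum_in_i\le2Bc$, and
$$
1=\sum_i\nu(E_i)\le K\Gamma\Big(\sum_in_i\Big)^\alpha\le2K(2Bc)^\alpha\,\Phi_\nu(\lambda).
$$
Proposition 2.2(1) completes the proof. ∎

**Corollary 4.3.** *If $\lambda=\lambda(c)$ tends to infinity, however slowly, then $\gamma(c,\lambda)=c^{o(1)}\min\{1,\lambda^2/c\}$.*

*Proof.* The upper bound is (3.9). For $\lambda\ge4\sqrt{\ln c}$, the lower bound is (3.8). For smaller $\lambda$ we have $\lambda^2=c^{o(1)}$, while Theorem 4.2 and monotonicity in $\lambda$ give $\gamma(c,\lambda)\ge c^{-1-o(1)}$. ∎

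## 5. Extremal Examples

### 5.1. A trained SVM with equal class proportions

Let $p=c$ and $M>\sqrt2\lambda\rho$. For all $q\ne l$, take the training sample
$$
x_{ql}=M(\mathbf e_q+\mathbf e_l)+\frac{\rho}{\sqrt2}(\mathbf e_q-\mathbf e_l)\qquad\text{with label }q.
$$
There are $n=c(c-1)$ samples. The objective in (2.1) is strongly convex, and it is invariant under simultaneous permutations of coordinates and classes. Its unique minimizer therefore has the form $w_j=a\mathbf e_j+b\mathbf 1$.

If $a\le0$, every loss term is at least $1$, so the objective is at least $Cn$. For $b=0$ and small $a>0$, it equals $ca^2/2+Cn(1-\sqrt2\rho a)<Cn$. Hence $a>0$, and the trained classifier selects the largest coordinate.

It follows that $d(x_{ql})=\rho$, so $S(\rho)=1$. For $\|v\|\le\lambda$, the vector $\rho v$ fools $x_{ql}$ if and only if $v_l-v_q\ge\sqrt2$. It cannot fool both $x_{ql}$ and $x_{lq}$. Since
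$$\sum_{q<l}(v_l-v_q)^2\le c\|v\|^2\le c\lambda^2,$$
it fools at most $c\lambda^2/2$ samples. This proves (3.9).

Now let $\lambda<\sqrt2$. If $x_{ql}$ is fooled, then $v_l\ge\sqrt2-\lambda$ and $-v_q\ge\sqrt2-\lambda$. Let $k_+$ and $k_-$ count the coordinates of these two kinds. Then $k_++k_-\le2/(\sqrt2-\lambda)^2$, so at most $k_+k_-\le(\sqrt2-\lambda)^{-4}$ samples are fooled. This proves the upper bound in the first assertion of Theorem 4.2.

For comparison, the uAP $\xi w_j/\|w_j\|$ of [16], with $\xi=\lambda\rho$, can fool only the samples $x_{qj}$. Its fooling rate is at most $1/c$, whereas Theorem 3.5 gives order $\min\{1,\lambda^2/c\}$ for $\lambda\ge4\sqrt{\ln c}$.

### 5.2. A classifier with many nearly orthogonal directions

Fix $\lambda\ge1$ and an integer $\Delta\ge3$. Put $s=1-1/\lambda^2$, and choose $g\ge3$ with $s^{g-1}\le1/(2\lambda^2)$. By [4], there is a finite $\Delta$-regular simple graph $H$ with no cycle shorter than $g$. Fix a vertex $o$ of $H$.

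Let $Z$ consist of the edge sets $\zeta\in\mathbb F_2^{E(H)}$ whose boundary modulo $2$ is $o+a(\zeta)$ for some vertex $a(\zeta)$. Join $\zeta$ to $\zeta+f$ for every edge $f$ of $H$ at $a(\zeta)$, and label this new edge by $f$. This gives a $\Delta$-regular graph on $Z$, the $\mathbb Z/2$-homology cover used in [1, 14].

Take unit vectors $b_0,b_1\in\mathbb R^2$ with $b_0^\top b_1=s$, and define
$$
w_\zeta=\bigotimes_{f\in E(H)}b_{\zeta(f)}.
$$
These vectors are linearly independent because $b_0$ and $b_1$ are. Up to sign, the direction of an edge at $\zeta$ with label $f$ is obtained from $w_\zeta$ by replacing its $f$-th factor with $b'=(b_1-b_0)/\|b_1-b_0\|$.

We claim that distinct edges $e,e'$ satisfy
$$
|u_e^\top u_{e'}|\le\frac1{2\lambda^2}.\tag{5.1}
$$
If their labels differ, the inner product contains two factors of absolute value $|b'^\top b_i|=\sqrt{(1-s)/2}$, and (5.1) follows. If both have label $f$, choose their ends $\zeta\ne\zeta'$ with $a(\zeta)=a(\zeta')$. Then $\zeta+\zeta'$ is a nonempty edge set with all degrees even, so it contains a cycle. It therefore has at least $g-1$ edges other than $f$, and $|u_e^\top u_{e'}|\le s^{g-1}$. This proves the claim.

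For $c\ge|Z|$, place $\lfloor c/|Z|\rfloor$ copies of this configuration in orthogonal subspaces. Add further orthogonal unit vectors to obtain $c$ weight vectors. Orienting each edge arbitrarily gives a set $A$ of at least $c\Delta/4$ pairs satisfying (5.1). Suppose that $\|v\|\le\lambda$ and that $u_e^\top v\ge1$ for $k$ of these pairs. Summing over those pairs gives
$$
k^2\le\lambda^2\Big\|\sum u_e\Big\|^2\le\lambda^2k+\frac{k^2}2,
$$
so $k\le2\lambda^2$. Proposition 2.2(2) now gives $\gamma(c,\lambda)\le8\lambda^2/(\Delta c)$ for all $c\ge|Z|$. Since $\Delta$ is arbitrary, the last assertion of Theorem 4.2 follows.

## 6. Conclusions

We have bounded the fooling rate of universal perturbations against multiclass linear SVMs at limited budgets. In the worst case, one perturbation of norm $\lambda\rho$ fools a fraction $\Theta(\min\{1,\lambda^2/c\})$ of the samples that can be fooled individually with norm $\rho$. This holds for cuAP whenever $\lambda\ge1$, and for uAP whenever $\lambda\ge4\sqrt{\ln c}$. Some growth condition on $\lambda$ is necessary for uAP, and for fixed $\lambda<\sqrt2$ the optimal order is $c^{-2}$. We have not determined the exact order for $\sqrt2\le\lambda<4\sqrt{\ln c}$, and we have not optimized the constants.
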